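# Discrete-Time Mean-Variance Strategy under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much independence the discrete-time mean-variance strategy needs. The excess returns over $T$ periods have a known common law, but only every $k$ of them are assumed independent. For every law with finite variance and every limiting ratio $k/T>0$, we find the exact exponential growth rate of the best guaranteed Sharpe ratio. The rate of the independent model is retained exactly when $k/T$ reaches a threshold. For returns with mean $a$ and variance $\sigma^2$, the threshold is at most $2a^2/(a^2+\sigma^2)$, with equality if and only if returns stay within $\sigma^2/|a|$ of their mean. We construct the worst-case markets, design an algorithm that attains the rate, and solve the exploratory problem of Cui et al. (2023) to leading order.

## 1. Introduction

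Markowitz (1952) formulated portfolio choice as a trade-off between the mean and the variance of terminal wealth. Li and Ng (2000) solved the multi-period problem, and Zhou and Li (2000) solved its continuous-time version. The gain from dynamic trading is large. With independent excess returns of mean $a$ and variance $\sigma^2$, a deterministic sequence of holdings achieves a squared Sharpe ratio of at most $Ta^2/\sigma^2$. The optimal feedback strategy achieves $(1+a^2/\sigma^2)^T-1$.

Wang et al. (2020) introduced entropy-regularized control as a model of exploration in reinforcement learning. Wang and Zhou (2020) applied it to the continuous-time mean-variance (MV) problem, and Huang et al. (2024) proved a regret bound in Black–Scholes markets. Cui et al. (2023) solved the discrete-time exploratory problem. They stressed its generality: the solution uses only two moments of the return distribution. However, it also uses the joint independence of all $T$ returns.

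Schweizer (1995) treated quadratic criteria for dependent returns whose joint law is known. Kuhn et al. (2009) and Cong and Oosterlee (2017) studied robust dynamic MV problems under other forms of model uncertainty. In probability and computer science, the standard way to weaken independence is *$k$-wise independence*, which requires only that every $k$ of the variables be independent. Schmidt et al. (1995) and Gopalan and Yehudayoff (2020) obtained concentration bounds in this setting from elementary symmetric polynomials. Caragiannis et al. (2021) and Abdallah and Wajc (2026) studied optimal stopping under limited independence.

The closest work concerns the largest probability that $k$-wise independent bits all equal one. Benjamini et al. (2012) bounded it from above. Peled et al. (2011) bounded it from below, leaving an exponential gap when $k$ is proportional to the number of bits. Berend et al. (2024) found exact values for marginals near zero or one. That problem is the degenerate case of ours in which returns take the two values $0$ and $c$, so that the best strategy is evident. For general returns, both the strategy and the worst joint law must be found. We know of no earlier treatment of this problem.

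Our first contribution is an exact formula for the growth rate of the guaranteed Sharpe ratio. It holds for every return law with finite variance, including the normal and skewed $t$ laws used by Cui et al. (2023). It yields a sharp threshold for the amount of independence needed, and the leading term of the exploratory value. The worst-case markets are explicit and are built from Blaschke products.

Our second contribution is an algorithm that attains this rate. The classic strategy does not serve, since its worst-case loss can be infinite even above the threshold. The algorithm keeps the linear feedback form, treats $k$ as a budget, and adjusts the feedback coefficient as the budget is spent.

Section 2 formulates the problems and states their solutions. Section 3 presents the algorithm, Section 4 gives a numerical example, and Section 5 concludes. The proofs are in the appendices.

## 2. Discrete-Time Mean-Variance Problem under Limited Independence

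### 2.1 Classic problem with independent returns

The market has a risk-free asset with gross return $r_f>0$ and one risky asset. Each excess return $r_t$ has law $\mu$, with mean $a\ne0$ and variance $\sigma^2\in(0,\infty)$. We write $r$ for a generic variable with this law and set

$$s=\frac{a^2}{\sigma^2},\qquad p=\frac{a^2}{a^2+\sigma^2},\qquad q=1-p=\frac1{1+s}.$$

Wealth follows

$$x_{t+1}=r_fx_t+r_tu_t,\qquad t=0,\dots,T-1.$$

A *strategy* chooses the holding $u_t$ as a measurable function of past returns and, possibly, of independent randomization.

A Lagrange multiplier $w$ turns the MV problem with target mean $b$ into the minimization of $\mathbb E(x_T-w)^2$. After rescaling the holdings, we may take $w-r_f^Tx_0=1$. The loss is then $\mathbb E g_T^2$, where

$$g_t=1-\sum_{i<t}r_f^{T-i-1}u_ir_i .$$

The feedback $u_t=\kappa\, r_f^{-(T-t-1)}g_t$ gives $g_{t+1}=(1-\kappa r_t)g_t$. For independent returns, the constant coefficient $\kappa^*=a/(a^2+\sigma^2)$ is optimal and the minimal loss is $q^T$ (Li and Ng, 2000).

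### 2.2 Problem with $k$-wise independent returns

Let $\mathcal P_k$ be the set of laws of $(r_0,\dots,r_{T-1})$ under which any $k$ or fewer returns are independent, each with law $\mu$. For $k\ge T$ it contains only $\mu^{\otimes T}$. No statistic of $k$ or fewer dates can distinguish a member of $\mathcal P_k$ from the independent model.

With $G=1-g_T$ denoting the trading gain, the guaranteed loss and the guaranteed Sharpe ratio are

$$V(T,k)=\inf_u\sup_{P\in\mathcal P_k}\mathbb E_Pg_T^2,\qquad \mathsf S(T,k)=\sup_u\inf_{P\in\mathcal P_k}\frac{\mathbb E_PG}{\sqrt{\operatorname{Var}_PG}}.$$

In the second formula, $G$ must be square integrable under every $P\in\mathcal P_k$, and $0/0=0$.

The solution is expressed through a one-period problem. For $0<z\le1$, define

$$\Lambda(z)=\min_{\kappa\in\mathbb R,\ h\in L^2(\mu)}\Big\{(\mathbb Eh)^2+\frac{\operatorname{Var}h}{z^2}+\frac{\mathbb E\big[(1-\kappa r)^2-h(r)^2\big]_+}{z}\Big\}. \tag{1}$$

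Appendix A shows that the minimum is attained by clipping $|1-\kappa r|$ to an interval $[(1-z^2)c,(1+z)c]$. So (1) is a minimization over the two numbers $\kappa$ and $c$. Put

$$I(\beta)=\inf_{0<z\le1}\big\{\beta\ln(1/z)-\ln\Lambda(z)\big\},\qquad\beta>0. \tag{2}$$

**Theorem 1.**

(i) *For all $T,k\ge1$ and $z\in(0,1]$, there is $P\in\mathcal P_k$ under which every strategy satisfies*
$$\mathbb E_Pg_T^2\ge z^k\Lambda(z)^T.$$

(ii) *If $T\to\infty$ and $k/T\to\beta>0$, then*
$$-\frac1T\ln V(T,k)\to I(\beta)\qquad\text{and}\qquad\frac1T\ln\big(1+\mathsf S(T,k)^2\big)\to I(\beta).$$

Two features of this result deserve comment. First, the market in (i) does not depend on the strategy. An investor who is told the joint law therefore has the same worst-case rate as one who is not. Second, $\Lambda(1)=q$, so $I(\beta)$ equals the independent rate $\ln(1/q)$ if and only if

$$\beta\ \ge\ \beta^*:=\sup_{0<z<1}\frac{\ln(\Lambda(z)/q)}{\ln(1/z)}. \tag{3}$$

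The next theorem locates this threshold and identifies when two moments determine it. Let

$$H(\theta,p)=\theta\ln\frac\theta p+(1-\theta)\ln\frac{1-\theta}{1-p}.$$

**Theorem 2.**

(i) *Let $2\le k\le T$. There is a strategy, depending on $\mu$ only through $a$ and $\sigma$, such that under every $P\in\mathcal P_k$ its loss is $1/K$ and its squared Sharpe ratio is $K-1$, where*
$$K=\sum_{j\le k/2}\binom Tj s^j=q^{-T}\,\mathbb P\big(\mathrm{Bin}(T,p)\le k/2\big).$$

(ii) *We have $\beta^*\le2p$, with equality if and only if*
$$|r-a|\le\sigma^2/|a|\quad\text{almost surely}. \tag{4}$$
*Under (4), $\Lambda(z)=1/(1+sz^2)$, and for even $k$ with $2\le k\le 2pT$,*
$$e^{TH(k/(2T),\,p)}\le\frac{V(T,k)}{q^T}\le2\sqrt k\;e^{TH(k/(2T),\,p)}.$$

(iii) *Suppose that $r$ takes both signs with positive probability. Define $\chi^2$ by $1/(1+\chi^2)=\min_\theta\mathbb E(1-\theta r)_+^2$. Then*
$$I(\beta)=\frac\beta2\ln\frac{2e\chi^2}{\beta}+o(\beta)\qquad(\beta\downarrow0).$$
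*Moreover, there are $c,C>0$, depending only on $\mu$, such that for all even $k$ with $2\le k\le T$,*
$$(ck/T)^{k/2}\le V(T,k)\le(Ck/T)^{k/2}.$$

By (i), $V(T,k)/q^T\to1$ whenever $(k-2pT)/\sqrt T\to+\infty$. Under (4), the ratio tends to infinity whenever $(k-2pT)/\sqrt T\to-\infty$, so the transition takes place in a window of order $\sqrt T$. For returns in $\{0,c\}$ and even $k$, the value $1/K$ is the bound of Benjamini et al. (2012).

When (4) fails, the threshold is strictly smaller than $2p$. In contrast to the independent model, the answer then depends on more than two moments. The number $\chi$ in (iii) is the monotone Sharpe ratio (see Černý, 2020). It appears although the investor is not allowed to discard wealth.

### 2.3 Exploratory problem with $k$-wise independent returns

Following Cui et al. (2023), let $u_t$ be drawn from a density $\pi_t$. We allow $\pi_t$ to depend on past returns and holdings. For a temperature $\lambda>0$, consider

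$$J^*_{T,k}=\inf_{\boldsymbol\pi}\sup_{P\in\mathcal P_k}\mathbb E_P\Big[(x_T-w)^2+\lambda\sum_{t=0}^{T-1}\int_{\mathbb R}\pi_t(u)\ln\pi_t(u)\,du\Big]-(w-b)^2 .$$

A policy is admissible if each term in the bracket is integrable under every $P\in\mathcal P_k$. The numbers $w$ and $b$ may depend on $T$.

**Theorem 3.** *Suppose that $k/T\to\beta>0$ and that $w-r_f^Tx_0$ and $w-b$ stay bounded. Then*
$$\frac{J^*_{T,k}}{T^2}\to\frac\lambda2\Big(\ln r_f-\int_0^1\tau I(\beta/\tau)\,d\tau\Big).$$
*The limit is attained by Gaussian policies with deterministic variances. When $(T-t)/T\to\tau\in(0,1]$, these variances satisfy*
$$\frac1T\ln\operatorname{Var}(\pi_t)\to\tau I(\beta/\tau)-2\tau\ln r_f .$$

For $\beta\ge\beta^*$, both limits agree with Theorem 1 of Cui et al. (2023). For $\beta<\beta^*$, the exploration variance has their exponent only in the last $k/\beta^*$ periods, and it is exponentially smaller before then. The reason is that early exploratory trades can no longer be hedged as well as in the independent model.

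## 3. Discrete-Time Algorithm

### 3.1 Measuring the independence used by a block

Say that a function of the returns has *degree at most $D$* if it is a finite sum of $\mu^{\otimes T}$-integrable functions, each depending on at most $D$ returns. A function of degree at most $k$ has the same expectation under all laws in $\mathcal P_k$. We will bound $g_T^2$ by such a function.

For each $z$, fix a minimizer $(\kappa_z,h)$ in (1). Put $c=\mathbb Eh$ and $\ell(r)=[(1-\kappa_zr)^2-h(r)^2]_+$. Let $e_j$ be the $j$th elementary symmetric polynomial. For a block $B$ of $n$ dates and $D\in\{0,\dots,2n\}$, define

$$F_{z,D}(B)=\sum_{\substack{A\subseteq B,\ 0\le j\le n-|A|\\ |A|+2j=D}}\ \Big(\prod_{t\in A}\ell(r_t)\Big)\,c^{2(n-|A|-j)}\;e_j\big((h(r_t)-c)_{t\in B\setminus A}\big)^2 .$$

**Lemma 1.** *The function $F_{z,D}(B)$ is nonnegative and has degree at most $D$. Moreover,*
$$\prod_{t\in B}(1-\kappa_zr_t)^2\le(2n+1)^2\max_DF_{z,D}(B), \tag{5}$$
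$$\sum_{D=0}^{2n}z^{-D}\,\mathbb E_{\mu^{\otimes n}}F_{z,D}(B)=\Lambda(z)^n. \tag{6}$$

Once a block has been observed, the maximizing $D$ in (5) is known. We regard it as the amount of independence that the block has used, and $y=\ln(1/z)$ as the price of one unit.

### 3.2 Algorithm Design

The algorithm aims to use $\beta$ units per period. It raises the price after an expensive block, lowers it after a cheap one, and stops trading if the price becomes too high. The update is projected online gradient descent (Zinkevich, 2003), used as in budget pacing (Balseiro and Gur, 2019).

> **Algorithm 1: Mean-Variance Portfolio Selection under Limited Independence**
>
> **Input:** return law $\mu$, horizon $T$, spending rate $\beta\in(0,1]$.
>
> 1. Set $n=\lceil T^{1/4}\rceil$, $N=\lfloor T/n\rfloor$, $\eta=T^{-1/2}$, $\bar y=\sqrt{2\eta TI(\beta)}$ and $y_0=0$.
> 2. For $i=0,\dots,N-1$:
>    - If $y_i\ge\bar y$, go to step 3.
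>    - Set $z_i=e^{-y_i}$ and $B_i=\{in,\dots,(i+1)n-1\}$.
>    - For $t\in B_i$, hold $u_t=\kappa_{z_i}r_f^{-(T-t-1)}g_t$.
>    - Let $D_i$ be the smallest maximizer of $D\mapsto F_{z_i,D}(B_i)$.
>    - Set $y_{i+1}=\max\{0,\ y_i+\eta(D_i-\beta n)\}$.
> 3. Hold only the risk-free asset in all remaining periods.

**Theorem 4.** *If $k\ge\beta T+\sqrt{2I(\beta)}\,T^{3/4}+2n$, then for every $P\in\mathcal P_k$, Algorithm 1 satisfies*
$$\ln\mathbb E_Pg_T^2\le-(T-n)I(\beta)+2n\sqrt T+\frac{2T}n\ln(2n+1).$$

The right side is $-TI(\beta)+O(T^{3/4}\ln T)$. No moment of $\mu$ beyond the second is needed.

## 4. Numerical Study

Take monthly values $a=0.6\%$ and $\sigma=4.2\%$, so that $s=1/49$ and $2p=0.04$. Condition (4) then says that monthly returns stay within $29.4$ percentage points of their mean. Table 1 evaluates the formula of Theorem 2(i) for a ten-year horizon.

**Table 1.** Sharpe ratio of terminal wealth guaranteed by Theorem 2(i), for $T=120$.

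| $k$ | 2 | 4 | 6 | 8 | 10 | Independent optimum |
|---|---|---|---|---|---|---|
| Sharpe ratio | 1.56 | 2.33 | 2.79 | 3.04 | 3.15 | 3.21 |

The classic strategy has no comparable guarantee for its loss. Suppose that $\mu$ has no atoms and that $\mu(|r|>x)\ge c x^{-\nu}$ for large $x$. Choose a set $A=\{|r|>x\}$ of mass $z/(1+z)$. Apply Lemma A.2 with $\alpha=1$ on $A$ and $\alpha=-z$ elsewhere. For small $z$, the resulting $P\in\mathcal P_k$ satisfies

$$\mathbb E_P\prod_t(1-\kappa^*r_t)^2\ \ge\ z^k(1+z)^{-T}\inf_{r\in A}(1-\kappa^*r)^{2T}\ \ge\ c'z^{k-2T/\nu},$$

where $c'>0$ does not depend on $z$. Letting $z\downarrow0$ shows that the worst-case loss is infinite whenever $k<2T/\nu$. For a skewed $t$ law with ten degrees of freedom and $T=120$, this happens for every $k<24$, while Table 1 remains valid.

## 5. Conclusion

We have determined the growth rate of the best guaranteed Sharpe ratio under $k$-wise independence, for every return law with finite variance. The independent optimum needs far less than joint independence: slightly more than $2Ta^2/(a^2+\sigma^2)$-wise independence suffices, provided the strategy is changed. Below the threshold $\beta^*$, every strategy loses an exponential factor. Gaussian exploration remains optimal to leading order, with a smaller variance in the early periods.

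For general return laws our results determine exponents, and the exact finite-horizon value remains open. We have also assumed that the marginal law is known and that $k$-wise independence holds exactly. Relaxing these assumptions is a natural next step toward learning such strategies from data.

## Appendix A. Proof of Theorem 1

**Elementary bounds.** Put

$$\zeta=-\frac{a(r-a)}{\sigma^2},\qquad f_z=\frac{1+z^2\zeta}{1+z^2s}.$$

Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=s$. Since $\zeta=s$ at $r=0$, the function $f_z$ has the form $1-\kappa r$. In particular $f_1=1-\kappa^*r$ and $\mathbb Ef_1=\mathbb Ef_1^2=q$.

The expression in (1) is at least $\mathbb E(1-\kappa r)^2\ge q$. The choices $(\kappa,h)=(\kappa^*,0)$ and $h=1-\kappa r=f_z$ give upper bounds, so

$$q\le\Lambda(z)\le\min\Big\{\frac qz,\ \frac1{1+sz^2}\Big\}. \tag{7}$$

Hence $0<I(\beta)\le\ln(1/q)$, with equality on the right for $\beta\ge1$. As an infimum of affine functions, $I$ is concave, and so it is continuous on $(0,\infty)$.

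**The dual of the one-period problem.** Fix $z\in(0,1)$. For a measurable $\alpha:\mathbb R\to[-z,1]$, define

$$W_\alpha=\frac{1+\alpha/z}{1+z\alpha}.$$

As a function of the value of $\alpha$, this is an increasing concave bijection from $[-z,1]$ onto $[0,1/z]$. Let $\mathcal W_z=\{W_\alpha:\mathbb E\alpha(r)\le0\}$.

**Lemma A.1.** *The minimum in (1) is attained. Moreover, there is $\alpha:\mathbb R\to[-z,1]$ with $\mathbb E\alpha=0$ such that*
$$\mathbb E\big[W_\alpha(1-\kappa r)^2\big]\ge\Lambda(z)\quad\text{for all }\kappa\in\mathbb R. \tag{8}$$

*Proof.* We first show that, for integrable $Y\ge0$,

$$\max_{W\in\mathcal W_z}\mathbb E[WY]=\min_{h\in L^2(\mu)}\Big\{(\mathbb Eh)^2+\frac{\operatorname{Var}h}{z^2}+\frac{\mathbb E(Y-h^2)_+}z\Big\}. \tag{9}$$

Expanding both sides verifies the identity

$$c^2+2c(h-c)+\frac{(h-c)^2}{z^2}-W_\alpha h^2=\Big(\frac1{z^2}-1\Big)\Big[\frac{(h-c(1+z\alpha))^2}{1+z\alpha}-c^2z\alpha\Big].$$

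Take expectations with $c=\mathbb Eh$. If $\mathbb E\alpha\le0$, we obtain

$$\mathbb E[W_\alpha h^2]\le(\mathbb Eh)^2+z^{-2}\operatorname{Var}h, \tag{10}$$

with equality when $h=c(1+z\alpha)$ and $\mathbb E\alpha=0$. Since $0\le W_\alpha\le1/z$, we also have

$$W_\alpha Y\le W_\alpha h^2+z^{-1}(Y-h^2)_+. \tag{11}$$

This proves "$\le$" in (9).

For equality, let $h_c$ be $\sqrt Y$ clipped to $[(1-z^2)c,(1+z)c]$. The function $c\mapsto\mathbb Eh_c/c$ is continuous on $(0,\infty)$. It tends to $1-z^2$ as $c\to\infty$, and to $1+z\mu(Y>0)-z^2\mu(Y=0)$ as $c\downarrow0$. There are two cases.

- If $\mu(Y>0)>z\mu(Y=0)$, choose $c>0$ with $\mathbb Eh_c=c$. Put $h=h_c$ and $\alpha=(h/c-1)/z\in[-z,1]$. Then $\mathbb E\alpha=0$ and (10) is an equality. Also $W_\alpha=0$ where $h^2>Y$, and $W_\alpha=1/z$ where $h^2<Y$. So (11) is an equality.
- Otherwise take $h=0$, with $\alpha=1$ on $\{Y>0\}$ and $\alpha=-z$ elsewhere. Then $\mathbb E\alpha\le0$, and both objectives in (9) equal $\mathbb EY/z$.

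This proves (9), and hence

$$\Lambda(z)=\inf_\kappa\max_{W\in\mathcal W_z}\mathbb E\big[W(1-\kappa r)^2\big].$$

The inner maximum is finite and convex in $\kappa$. It is coercive because $1\in\mathcal W_z$. So the infimum is attained.

The inverse map $W\mapsto\alpha$ is convex, continuous and bounded on $[0,1/z]$. Thus $\mathcal W_z$ is convex, closed and bounded in $L^2((1+r^2)\mu)$, and hence weakly compact. The objective is weakly continuous and linear in $W$, and continuous and convex in $\kappa$. Under these conditions the minimax theorem of Sion (1958) allows us to exchange the infimum and the maximum. This gives $\alpha$ satisfying (8) with $\mathbb E\alpha\le0$.

Finally, replace $\alpha$ by $\alpha+\theta(1-\alpha)$, with $\theta\in[0,1)$ chosen to make the mean zero. This can only increase $W_\alpha$. ∎

For $z=1$, the pair $(\kappa^*,0)$ is a minimizer in (1), by (7).

**The worst-case market.** Bounded analytic functions have been used to estimate other linear programs in probability, for instance by Polyanskiy et al. (2017). Here they produce the joint law directly.

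**Lemma A.2.** *Let $1\le k<T$ and $z\in(0,1)$, and let $\alpha:\mathbb R\to[-z,1]$ satisfy $\mathbb E\alpha=0$. Then there is $P\in\mathcal P_k$ with*
$$\frac{dP}{d\mu^{\otimes T}}\ \ge\ z^k\prod_{t=0}^{T-1}W_\alpha(r_t).$$

*Proof.* For complex $\omega$ with $|\omega|\le1$, define the Blaschke factor

$$\varphi_r(\omega)=\frac{\omega+\alpha(r)}{1+\alpha(r)\omega},$$

with $\varphi_r\equiv1$ when $\alpha(r)=1$. Each $\varphi_r$ is analytic near the closed unit disc and has modulus at most one on it. Put

$$\Phi(\omega)=\omega^{-(T-k)}\prod_{t=0}^{T-1}\varphi_{r_t}(\omega).$$

Let $\nu_z$ be the probability measure on the unit circle given by the Poisson kernel at $z$. Define

$$\xi(r_0,\dots,r_{T-1})=\Phi(z)-\int\Phi(\omega)\,\nu_z(d\omega).$$

The integral is real, by symmetry under complex conjugation, and its modulus is at most one. Since $\varphi_r(z)=zW_\alpha(r)$, the function $\xi$ is bounded and

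$$1+\xi\ \ge\ \Phi(z)=z^k\prod_tW_\alpha(r_t)\ \ge\ 0.$$

Fix a set $A$ of $k$ dates, and integrate $\Phi(\omega)$ against $\mu$ in each of the other $T-k$ returns. The result is

$$\Psi(\omega)=\Big(\frac{m(\omega)}\omega\Big)^{T-k}\prod_{t\in A}\varphi_{r_t}(\omega),\qquad m(\omega)=\mathbb E\varphi_r(\omega).$$

The function $m$ is analytic and bounded in the open disc, and $m(0)=\mathbb E\alpha=0$. So the singularity of $\Psi$ at zero is removable, and $\Psi$ is bounded and analytic.

By dominated convergence, $\Psi(\rho\omega)\to\Psi(\omega)$ as $\rho\uparrow1$, for every $\omega$ on the circle. Apply Poisson's formula to $\Psi(\rho\,\cdot)$ and let $\rho\uparrow1$. This gives $\Psi(z)=\int\Psi\,d\nu_z$.

By Fubini's theorem, $\xi$ therefore integrates to zero over the returns outside $A$. Hence $P=(1+\xi)\mu^{\otimes T}$ is a probability measure whose $k$-dimensional marginals all equal $\mu^{\otimes k}$. ∎

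**Proof of (i).** If $z=1$ or $k\ge T$, then $z^k\Lambda(z)^T\le q^T$ by (7), and $P=\mu^{\otimes T}$ works. Otherwise take $\alpha$ from Lemma A.1 and $P$ from Lemma A.2. By (8) and homogeneity,

$$\int(g-ur)^2W_\alpha(r)\,\mu(dr)\ge\Lambda(z)g^2\qquad\text{for all }g,u\in\mathbb R.$$

Condition on the randomization of the strategy, and integrate out $r_{T-1},\dots,r_0$ in turn. All integrands are nonnegative, so

$$\mathbb E_Pg_T^2\ \ge\ z^k\int g_T^2\prod_tW_\alpha(r_t)\,d\mu^{\otimes T}\ \ge\ z^k\Lambda(z)^T.$$

**Proof of (ii).** Part (i) gives $V(T,k)\ge e^{-TI(k/T)}$.

For the upper bound, let $0<\beta'<\min\{\beta,1\}$. For large $T$, Theorem 4 applies with spending rate $\beta'$ and gives $V(T,k)\le e^{-TI(\beta')+o(T)}$. Its proof in Appendix D does not use Theorem 1. Now let $\beta'\uparrow\min\{\beta,1\}$. Since $I$ is continuous, and constant on $[1,\infty)$, the first limit follows.

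A gain $G$ with Sharpe ratio $S$ satisfies $\min_\theta\mathbb E(1-\theta G)^2=1/(1+S^2)$. Also $\mathbb E(1-G)^2<1$ forces $\mathbb EG>0$. Since (i) applies to every multiple of a strategy, we get

$$\frac1{V(T,k)}\le1+\mathsf S(T,k)^2\le e^{TI(k/T)}.$$

This proves the second limit. ∎

## Appendix B. Proof of Theorem 2

**Proof of (i).** Let $\zeta_t=-a(r_t-a)/\sigma^2$ and $m=\lfloor k/2\rfloor$. Consider

$$g=\frac1K\sum_{j=0}^me_j(\zeta_0,\dots,\zeta_{T-1}).$$

This function is affine in each return, and it equals one when all returns vanish. Replacing the zeros by $r_0,r_1,\dots$ one at a time shows that $g=g_T$ for the strategy

$$u_t=\frac{a}{\sigma^2K\,r_f^{T-t-1}}\sum_{j=0}^{m-1}e_j(\zeta_0,\dots,\zeta_{t-1},\underbrace{s,\dots,s}_{T-t-1}).$$

Both $g$ and $g^2$ have degree at most $k$, so their means can be computed under $\mu^{\otimes T}$. Under that law the $e_j$ are orthogonal, and $\mathbb Ee_j^2=\binom Tjs^j$. Hence $\mathbb E_Pg=\mathbb E_Pg^2=1/K$, which gives both claims.

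**Proof of (ii).** Write $z=e^{-y}$. By (7), the ratio in (3) is at most

$$R(y)=\frac{\ln(1+s)-\ln(1+se^{-2y})}{y}.$$

The numerator is strictly concave, vanishes at zero, and has slope $2p$ there. So $R$ decreases strictly from $R(0+)=2p$, and $\beta^*\le2p$.

Suppose that (4) holds, which means $|\zeta|\le1$. For $z<1$ take $\alpha=z\zeta$, so that $W_\alpha=(1+\zeta)/(1+z^2\zeta)$. Then

$$\mathbb E[W_\alpha f_zr]=\frac{\mathbb E[(1+\zeta)r]}{1+sz^2}=0.$$

Thus $f_z$ minimizes $\mathbb E[W_\alpha(1-\kappa r)^2]$, and the minimum is $\mathbb E[W_\alpha f_z]=1/(1+sz^2)$. With (9) and (7), this gives $\Lambda(z)=1/(1+sz^2)$ and $\beta^*=2p$.

Put $\theta=k/(2T)\le p$. The lower bound on $V$ is Theorem 1(i) with $sz^2=\theta/(1-\theta)$. The upper bound follows from part (i) and the standard estimate

$$\mathbb P(\mathrm{Bin}(T,p)=m)\ge(8m)^{-1/2}e^{-TH(m/T,\,p)},\qquad0<m<T.$$

Now suppose that (4) fails. Then $f_1=q(1+\zeta)$ lies outside $[0,2q]$ with positive probability. In (1) take $\kappa=\kappa^*$ and $h=\min\{|f_1|,2q\}$. This gives

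$$\Lambda(z)\le\Gamma(z):=(\mathbb Eh)^2+z^{-2}\operatorname{Var}h+z^{-1}(q-\mathbb Eh^2),\qquad\Gamma(1)=q.$$

We have $|h-2q|\le|f_1-2q|$, strictly where $f_1\notin[0,2q]$. Also $\mathbb E(f_1-2q)^2=q$. Using $(\mathbb Eh)^2\ge2q\,\mathbb Eh-q^2$, we obtain

$$-\Gamma'(1)=q+\mathbb Eh^2-2(\mathbb Eh)^2\le q+\mathbb E(h-2q)^2-2q^2<2pq.$$

So on some interval $z_0\le z<1$, the ratio in (3) is at most a constant smaller than $2p$. For $z<z_0$ it is at most $R(\ln(1/z_0))<2p$. Therefore $\beta^*<2p$.

**Proof of (iii).** Replacing $r$ by $-r$ if necessary, assume $a>0$. The function $\theta\mapsto\mathbb E(1-\theta r)_+^2$ is convex, differentiable and coercive, with negative slope at zero. Let $\theta>0$ be a minimizer and $c_0=1/(1+\chi^2)$ the minimum. By the first-order condition, $\psi^*=(1-\theta r)_+/c_0$ satisfies

$$\mathbb E[\psi^*r]=0,\qquad\mathbb E\psi^*=1,\qquad\operatorname{Var}\psi^*=\chi^2.$$

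We claim that

$$\Lambda(z)=1-\chi^2z^2+o(z^2)\qquad(z\downarrow0). \tag{12}$$

For the upper bound, take $\kappa=z^2\theta/c_0$ and $h=1-\kappa\min\{r,1/\theta\}$. Then $\mathbb Eh=1-\chi^2z^2$ and $\operatorname{Var}h=\chi^2z^4$. Since $h\ge1-\kappa r$, the difference $(1-\kappa r)^2-h^2$ can be positive only where $\kappa r>1$, and there it is at most $\kappa^2r^2$. Hence $\Lambda(z)\le1-\chi^2z^2+O(z^3)$.

For the lower bound, let $\psi$ satisfy $0\le\psi\le M$, $\mathbb E\psi=1$, $\mathbb E[\psi r]=0$ and $\mathbb E[\psi r^2]>0$. Note that $M>1$ because $a\neq0$. For $z\le1/M$ we may take $\alpha=z(\psi-1)$, which gives $W=\psi/(1+z^2(\psi-1))$. By (9),

$$\Lambda(z)\ge\mathbb EW-\frac{(\mathbb E[Wr])^2}{\mathbb E[Wr^2]}=1-z^2\operatorname{Var}\psi+O(z^4).$$

Such functions $\psi$ approximate $\psi^*$ in $L^2(\mu)$. To see this, cap $\psi^*$ at a high level on $\{r<0\}$, scale it on $\{r>0\}$ to restore $\mathbb E[\psi r]=0$, and normalize. This proves (12).

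By (7), $-\ln\Lambda(z)$ is bounded away from zero outside any neighborhood of $z=0$. So only small $z$ matter in (2) as $\beta\downarrow0$. For $A>0$,

$$\min_{z>0}\big\{\beta\ln(1/z)+Az^2\big\}=\frac\beta2\ln\frac{2eA}\beta.$$

Taking $A=\chi^2\pm\varepsilon$ gives the expansion of $I$.

Finally, fix one $\psi$ as above. Since $W\ge\psi/(1+Mz^2)$ and $\mathbb E[\psi(1-\kappa r)^2]\ge1$, we have $\Lambda(z)\ge1/(1+Mz^2)$. Theorem 1(i) with $z=\sqrt{k/T}/M$ gives $V(T,k)\ge(k/T)^{k/2}(eM)^{-k}$. For even $k$, part (i) gives $V(T,k)\le(k/(2sT))^{k/2}$, because $\binom Tm\ge(T/m)^m$. ∎

## Appendix C. Proof of Theorem 3

Put $\Delta=w-r_f^Tx_0$ and $n_t=T-t-1$, and let $V(0,k)=1$. We may assume $k\ge2$. The Gaussian law maximizes entropy for a given variance. Hence, for $A>0$ and any density $f$,

$$A\operatorname{Var}(f)+\lambda\int f\ln f\ \ge\ \frac\lambda2\ln\frac A{\pi\lambda}, \tag{13}$$

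with equality when $f$ is Gaussian with variance $\lambda/(2A)$.

**Upper bound.** Choose a strategy whose terminal value $g_T$ has worst-case loss at most $2V(T,k)$. For each $t$, choose a strategy for the dates after $t$ whose terminal value $g^{(t)}$ has loss at most $2V(n_t,k-1)$ under all $(k-1)$-wise independent laws with marginal $\mu$. Put

$$A_t=2(a^2+\sigma^2)\,r_f^{2n_t}\,V(n_t,k-1).$$

Let $\varepsilon_t\sim\mathcal N(0,\lambda/(2A_t))$ be independent of each other and of the returns.

The policy runs $\Delta$ times the first strategy and adds $\varepsilon_t$ to the holding at date $t$. After date $t$, it also runs $-r_f^{n_t}\varepsilon_tr_t$ times the strategy for $g^{(t)}$. Past values of $\varepsilon$ are determined by past returns and holdings, so $\pi_t$ is Gaussian with variance $\lambda/(2A_t)$. Terminal wealth satisfies

$$x_T-w=-\Delta g_T+\sum_tr_f^{n_t}\varepsilon_tr_tg^{(t)}.$$

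Let $P\in\mathcal P_k$, and reweight it by $r_t^2/(a^2+\sigma^2)$. Under the new law, the later returns are $(k-1)$-wise independent with marginal $\mu$. Hence $r_f^{2n_t}\mathbb E_P(r_tg^{(t)})^2\le A_t$. The cross terms in $\mathbb E_P(x_T-w)^2$ vanish, so

$$J^*_{T,k}\le2\Delta^2V(T,k)+\frac\lambda2\sum_t\ln\frac{A_t}{\pi\lambda}-(w-b)^2. \tag{14}$$

**Lower bound.** For $n\ge1$, Theorem 1(i) gives a $k$-wise independent law $R_n$ of $n$ returns under which every strategy has loss at least $v_n=\frac12e^{-nI(k/n)}$. Put $v_0=1$.

For $P\in\mathcal P_k$, let $P^{<t}$ be the law of its first $t$ returns, and define

$$\mathcal T_tP=P^{<t}\otimes\mu\otimes R_{n_t},\qquad\mathcal T=\frac1T\sum_t\mathcal T_t .$$

These affine maps preserve $\mathcal P_k$. Therefore

$$P=\sum_{j\ge0}2^{-j-1}\,\mathcal T^j\mu^{\otimes T}$$

belongs to $\mathcal P_k$, and it satisfies $P\ge\frac1{2T}\sum_t\mathcal T_tP$.

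Fix an admissible policy. Under $\mathcal T_tP$, the history before date $t$ has the same law as under $P$, and $r_t$ is independent of that history. The later returns are independent of both and have law $R_{n_t}$. Conditioning gives

$$\mathbb E_{\mathcal T_tP}(x_T-w)^2\ \ge\ v_{n_t}\,\mathbb E_{\mathcal T_tP}\big(r_f^{n_t}x_{t+1}-w\big)^2\ \ge\ v_{n_t}r_f^{2n_t}(a^2+\sigma^2)\,\mathbb E_P\operatorname{Var}(\pi_t).$$

Sum over $t$ with weights $1/(2T)$, and apply (13) to each $\pi_t$. We obtain

$$J^*_{T,k}\ge\frac\lambda2\sum_t\ln\frac{(a^2+\sigma^2)\,r_f^{2n_t}\,v_{n_t}}{2T\pi\lambda}-(w-b)^2. \tag{15}$$

**Passage to the limit.** Suppose $n_t/T\to\tau\in(0,1]$. By Theorem 1(ii) and the continuity of $I$, both $T^{-1}\ln V(n_t,k-1)$ and $T^{-1}\ln v_{n_t}$ tend to $-\tau I(\beta/\tau)$. Both are bounded uniformly in $t$ and $T$, because $V(n,k-1)$ and $v_n$ lie in $[q^n/2,1]$.

Divide (14) and (15) by $T^2$ and apply dominated convergence. The two bounds have the stated limit. The claim about variances follows from the formula for $A_t$. ∎

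## Appendix D. Proofs of Lemma 1 and Theorem 4

**Proof of Lemma 1.** Nonnegativity is clear. After $e_j^2$ is expanded, each term involves at most $|A|+2j=D$ returns. It is a product over distinct dates of factors $\ell$, $h-c$ or $(h-c)^2$, each of which is $\mu$-integrable. So the degree is at most $D$.

Since $(1-\kappa_zr)^2\le h(r)^2+\ell(r)$,

$$\prod_{t\in B}(1-\kappa_zr_t)^2\le\sum_{A\subseteq B}\Big(\prod_{t\in A}\ell(r_t)\Big)\Big(\sum_{j=0}^{n-|A|}c^{n-|A|-j}e_j\big((h(r_t)-c)_{t\in B\setminus A}\big)\Big)^2.$$

By the Cauchy–Schwarz inequality, the right side is at most $(n+1)\sum_DF_{z,D}(B)$. This gives (5).

Under $\mu^{\otimes n}$, the factor $e_j^2$ has mean $\binom{n-|A|}j(\operatorname{Var}h)^j$. By the multinomial theorem, the left side of (6) equals

$$\big(c^2+z^{-2}\operatorname{Var}h+z^{-1}\mathbb E\ell\big)^n=\Lambda(z)^n.\qquad∎$$

**Proof of Theorem 4.** Any sequence $D_0,D_1,\dots$ in $\{0,\dots,2n\}$ determines prices $y_i$ through the update in Algorithm 1. Cut the sequence at the first index $\tau$ with $y_\tau\ge\bar y$ or $\tau=N$. Let $\mathcal D$ be the finite set of the resulting sequences $(D_0,\dots,D_{\tau-1})$. This set is deterministic, and the sequence produced by the algorithm belongs to it. By (5) and nonnegativity, on every return path,

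$$g_T^2\le(2n+1)^{2N}\sum_{\mathcal D}\ \prod_{i<\tau}F_{z_i,D_i}(B_i). \tag{16}$$

*Step 1: the right side of (16) has degree at most $k$.* Fix a sequence in $\mathcal D$ and put $\delta_i=D_i-\beta n$, so that $|\delta_i|\le2n$. The update gives $y_{i+1}\ge y_i+\eta\delta_i$. Also $y_\tau\le\bar y+2n\eta$, because $y_{\tau-1}<\bar y$. Therefore

$$\sum_{i<\tau}D_i\le\beta n\tau+\frac{y_\tau}\eta\le\beta T+\sqrt{2I(\beta)}\,T^{3/4}+2n\le k.$$

The expectation of the right side of (16) under $P$ thus equals its expectation under $\mu^{\otimes T}$. Under that law, each product factorizes over the blocks.

*Step 2: reduction to a single sequence.* By (6), we can write

$$\mathbb E_{\mu^{\otimes n}}F_{z,D}=z^D\Lambda(z)^n\gamma_z(D),$$

where $\gamma_z$ is a probability vector on $\{0,\dots,2n\}$. The weights $\prod_{i<\tau}\gamma_{z_i}(D_i)$ form the law of a stopped random sequence, so they sum to one over $\mathcal D$. Hence

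$$\ln\mathbb E_Pg_T^2\le2N\ln(2n+1)+\max_{\mathcal D}\sum_{i<\tau}\big(n\ln\Lambda(z_i)-y_iD_i\big). \tag{17}$$

*Step 3: the price updates.* Definition (2) gives $\ln\Lambda(z_i)\le\beta y_i-I(\beta)$. The update gives

$$y_{i+1}^2\le y_i^2+2\eta y_i\delta_i+4\eta^2n^2.$$

Summing over $i<\tau$ and using $n\tau\le T$, we get

$$\sum_{i<\tau}\big(n\ln\Lambda(z_i)-y_iD_i\big)\le-n\tau I(\beta)-\sum_{i<\tau}y_i\delta_i\le-n\tau I(\beta)-\frac{y_\tau^2}{2\eta}+2\eta nT.$$

If $\tau=N$, then $n\tau\ge T-n$. If $\tau<N$, then $y_\tau^2/(2\eta)\ge\bar y^2/(2\eta)=TI(\beta)$. In both cases the right side is at most $-(T-n)I(\beta)+2n\sqrt T$. Substituting this into (17) completes the proof. ∎
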